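# Almost Sure Well-Posedness of the Shooting Algorithm and Finite Continuation for Randomly Perturbed State Constraints of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** For state constraints of order $q\ge3$, boundary arcs make the classical shooting Jacobian singular, and touch points may accumulate. We show that both obstructions are removed, with probability one, by an arbitrarily small Gaussian perturbation of the bounds and of the linear part of the final cost. The problem is smooth, possibly nonconvex, with any number of controls and of state constraints of order at least $q\geq 2$. No rank condition or second-order sufficient condition is assumed. We consider the normal extremals near which the Hamiltonian has a unique, smooth minimizer.

If the noise is an integrated Brownian motion of class $C^{m-1}$, $3\le m\le 2q-1$, then almost surely each such extremal has finitely many contact points and an invertible shooting Jacobian. On bounded sets of extremals, a noise of amplitude $\sigma$ leaves $O(\sigma^{-2/(4q-2m+1)})$ touch points with high probability. This order is attained when $m=q\geq3$.

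For $q\ge3$ and $m=4$ we also treat one-parameter families whose extremals remain bounded and have no contact at the initial or final time. The continuation path is then almost surely a compact arc with finitely many changes of structure, each being the birth or death of one touch point. Perturbations that are small in $C^{2q}$ do not, in general, remove boundary arcs.

**Key-words:** Optimal control, state constraints of high order, touch points, shooting algorithm, probability-one homotopy, Gaussian perturbation, Kac–Rice formula.

## 1 Introduction

A shooting method replaces a state constrained optimal control problem by finitely many equations. It needs three things: the extremal must have finitely many junction times, the Jacobian of the equations must be invertible, and the structure of the active constraints must be found. The usual way to find the structure is continuation. One starts from an easy problem and updates the structure each time it changes, which requires in turn that there be finitely many changes.

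For constraints of order $q\ge3$ this program meets serious obstructions. Jacobson, Lele and Speyer [14] showed that the junction conditions at the entry of a boundary arc are very restrictive. Robbins [21] gave a linear quadratic example of order three in which the arc is typically reached through infinitely many touch points; see also Dikusar and Milyutin [12].

Bonnans and Hermant [5] considered one regular constraint and one control, and assumed finitely many junctions, strict complementarity and reducible touch points. They proved that shooting is well-posed at a local solution iff the second-order sufficient condition holds and, when $q\ge3$, there is no boundary arc. They also analysed the appearance of a touch point under perturbation. Several constraints are treated in [7] under a linear independence condition. Continuation methods were obtained for orders one [6] and two [13], under second-order and structural hypotheses along the path. For higher orders, Caponigro et al. [9] regularize chattering by penalizing the total variation of the control, and Karamzin et al. [16] compute extremals with a prescribed number of contacts for a time-optimal chain of integrators.

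In this paper we add a small random function to the bound of each constraint, and a small random linear term to the final cost. For normal extremals with a regular Hamiltonian, the structural hypotheses of [5] then become conclusions. Almost surely there is no boundary arc, the touch points are finitely many, essential and reducible, and the shooting Jacobian is invertible. There may be more constraints than controls, and the extremals need not be minimizers.

For $q\ge3$ we prove a statement about whole families of problems. Under an a priori bound, and with constraints inactive at both ends of the time interval, *every* point of the continuation path has finitely many touch points, and the structure changes finitely many times. The only change that occurs is the passage through one nonessential touch point, which is the situation studied in [5, section 4]. This does not follow from the result for a fixed problem, since a path could meet exceptional parameters at which touch points accumulate.

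Random perturbations have long been used to make homotopy paths regular [10], and they are the basis of smoothed analysis [22]. Generic one-parameter families of semi-infinite programs with finitely many variables are studied in [15]. There the dimension limits the number of active points, whereas here there is no such limit, and this is the main difficulty.

We overcome it by two counting arguments. The first one is dimension-free. It uses Gaussian weights of the type introduced by Ramer [20], the Gaussian form of the Wills functional [23, 24, 19], and Gaussian integration by parts, which Meyer and Woodroofe [18] used to control the dimension of the face containing a convex projection. The second one is a Kac–Rice estimate [1] for the changes of structure, summable over the number of touch points.

Section 2 contains the framework and the deterministic estimates. Section 3 deals with a fixed problem, and section 4 with continuation. In section 5 we test the sharpness of the results on Robbins' example.

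## 2 Extremals and Shooting Equations

Given $\omega=(c,b)\in\mathbb R^n\times C([0,T];\mathbb R^r)$, consider the following problem, with state $y(t)\in\mathbb R^n$ and essentially bounded control $u(t)\in\mathbb R^{n_u}$:

$$(\mathcal P_\omega)\qquad \min\ \int_0^T\ell(u,y)\,dt+\phi(y(T))+c\cdot y(T)$$

$$\text{subject to}\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le b_i(t)\ \text{ on }[0,T],\quad i=1,\dots,r .$$

Put $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=g^{(j)}_{i,y}f$. Two assumptions are in force everywhere.

**(A0)** The data $\ell,\phi,f,g,y_0$ are $C^\infty$ functions of their arguments and of a parameter $\mu\in\mathbb R$.

**(A1)** There is an integer $q\ge2$ such that $g_i^{(j)}$ does not depend on $u$, for all $j\le q-1$, all $i$ and all $\mu$.

Thus $q$ is only a lower bound for the orders, and $g^{(q)}_{i,u}$ may vanish. We usually omit $\mu$ from the notation.

**Definitions** Let $H(u,y,p)=\ell(u,y)+pf(u,y)$. Let $\Omega$ be the open set of points $(\mu,y,p)$ in a neighborhood of which $H(\cdot,y,p)$ has a unique minimizer $\hat u$, depending smoothly on $(\mu,y,p)$. For instance, $\Omega$ is the whole space if $f$ is affine in $u$ and $\ell$ is uniformly strongly convex in $u$. On $\Omega$ put $\bar H=H(\hat u,y,p)$.

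For $x=(p_0,\eta)$, where $\eta=(\eta_1,\dots,\eta_r)$ is a measure on $[0,T]$, the state-costate system for $z=(y,p)$ is

$$\dot y=\bar H_p(z),\quad y(0)=y_0,\qquad p(t)=p_0-\int_0^t\bar H_y(z)\,dt'-\sum_i\int_{[0,t]}g_{i,y}(y)\,d\eta_i. \tag{1}$$

Let $Q\subset\Omega$ be compact and $R>0$. A solution of (1) belongs to the *class* $(Q,R)$ if $(\mu,z(t))\in Q$ for all $t$, $|p_0|\le R$, and the total variation $|\eta|$ is at most $R$. There is an increasing sequence of classes such that every class is contained in one of them. Constants $C$ may depend on the class.

**Definition 2.1.** A *regular extremal* of $(\mathcal P_\omega)$ is a solution of (1) which belongs to some class and satisfies, with $s:=b-g(y)$,

$$p(T)=\phi_y(y(T))+c,\qquad s\ge0,\qquad \eta\ge0,\qquad \int s\cdot d\eta=0. \tag{2}$$

This is the normal form of Pontryagin's principle, for a trajectory that stays in a compact part of $\Omega$.

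A *contact point* is a pair $(i,\tau)$ with $s_i(\tau)=0$. It is *essential* if $\eta_i(\{\tau\})>0$. It is a *touch point* if $\tau\in(0,T)$ is an isolated zero of $s_i$, and a touch point is *reducible* if $\ddot s_i(\tau)>0$. We set

$$N(x)=\sum_i\operatorname{Card}\operatorname{supp}\eta_i\in\mathbb N\cup\{\infty\}.$$

**Notations** Let $X_k=\mathbb R^n\times H^k(0,T;\mathbb R^r)$, with the norm

$$|(a,\varphi)|_k^2=|a|^2+\sum_{j<k}|\varphi^{(j)}(0)|^2+\int_0^T|\varphi^{(k)}|^2dt .$$

Let $\mathcal B_\rho$ be the set of $(a,\varphi)$ such that $|a|+\|\varphi\|_{W^{2q-1,\infty}}+\operatorname{Var}\varphi^{(2q-1)}\le\rho$. It is convex, symmetric, and compact in $X_k$ for $k\le 2q-1$.

We identify $x=(p_0,\eta)$ with the element $(p_0,\hat\eta)$ of $X_q$ that represents the linear form $(a,\varphi)\mapsto p_0\cdot a+\int\varphi\cdot d\eta$. By Taylor's formula,

$$\hat\eta^{(q)}(t)=\int_{(t,T]}\frac{(t'-t)^{q-1}}{(q-1)!}\,d\eta(t'),$$

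so that $x\in\mathcal B_\rho$ with $\rho=C(|p_0|+|\eta|)$. Finally, with a solution of (1) we associate

$$h(x):=\big(p(T)-\phi_y(y(T)),\ g(y(\cdot))\big).$$

This mapping does not depend on $\omega$.

### 2.1 Estimates from the alternative formulation

Write $\{A,B\}=A_yB_p-A_pB_y$ and $\vec A=(A_p,-A_y)$. Define on $\Omega$ the functions $G_i^0=g_i$ and $G_i^{j+1}=\{G_i^j,\bar H\}$. For $j\le q-1$ we have $G_i^j=g_i^{(j)}(y)$.

**Lemma 2.1.** (i) *The set $\Omega$ and the function $\hat u$ are invariant under the addition to $p$ of any multiple of $g^{(j)}_{i,y}(y)$, $j\le q-2$.*

(ii) *If $j+k\le2q-2$, then $\{G_i^j,G_l^k\}=0$. In particular, for $j\le 2q-2$, the function $G_i^j$ is invariant under the jumps $(y,p)\mapsto(y,p-\nu g_{l,y}(y))$.*

*Proof.* The translations in (i) are diffeomorphisms which change $H$ by a term independent of $u$.

For (ii) we use induction on $j+k$. Jacobi's identity gives

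$$\{\{G_i^j,G_l^k\},\bar H\}=\{G_i^{j+1},G_l^k\}+\{G_i^j,G_l^{k+1}\}.$$

Hence, if all brackets of one level vanish, those of the next level agree up to sign, for given $i,l$. If this level is at most $2q-2$, one of them has both upper indices at most $q-1$. It is the bracket of two functions of $y$, so it is zero. Finally, a jump is the flow of $\vec g_l$, which preserves $\Omega$ by (i). □

**Lemma 2.2.** *For each class there are constants $\rho$ and $L$ with the following properties.*

(i) *Every solution of (1) in the class satisfies $\frac{d^j}{dt^j}g_i(y)=G_i^j(z)$ for $j\le 2q-1$, and $h(x)\in\mathcal B_\rho$.*

(ii) *For fixed $\mu$, a solution in the class is determined by $x$, and $|h(x)-h(x')|_q\le L|x-x'|_q$.*

*Proof.* (i) The function $\tilde p=p+\sum_l\eta_l([0,t])g_{l,y}(y)$ is Lipschitz continuous. For $j\le2q-2$, so is $G_i^j(z)=G_i^j(y,\tilde p)$. Almost everywhere, $\dot z$ is the Hamiltonian field of $\bar H$ plus a combination of the $\vec g_l$. Therefore the derivative of $G_i^j(z)$ is $G_i^{j+1}(z)$. The variation of $z$ is bounded on the class, and hence so is that of $G_i^{2q-1}(z)$.

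(ii) We use the alternative costate of [8, 17, 5], with primitives starting at time zero:

$$\eta_{i,j}(t)=(-1)^j\int_{[0,t]}\frac{(t-t')^{j-1}}{(j-1)!}\,d\eta_i(t'),\qquad p_q=p-\sum_i\sum_{j=1}^q\eta_{i,j}\,g^{(j-1)}_{i,y}(y).$$

Upon differentiation the sum telescopes, and we get

$$-\dot p_q=H_y(u,y,p_q)+\sum_i\eta_{i,q}\,g^{(q)}_{i,y}(u,y),\qquad p_q(0)=p_0 .$$

By Lemma 2.1(i), $u=\hat u\big(y,\,p_q+\sum_i\eta_{i,q}g_{i,y}^{(q-1)}(y)\big)$. The argument stays in a fixed compact subset of $\Omega$, on which $\hat u$ is Lipschitz continuous. For the difference $\Delta$ of two solutions, Gronwall's lemma gives

$$\|\Delta y\|_\infty+\|\Delta p_q\|_\infty+\|\Delta u\|_2\le C\Big(|\Delta p_0|+\sum_i\|\Delta\eta_{i,q}\|_2\Big).$$

By duality, $\|\Delta\eta_{i,q}\|_2$ and the numbers $|\Delta\eta_{i,j}(T)|$ are at most $C|\Delta x|_q$. This bounds $\Delta p(T)$. Since $\frac{d^q}{dt^q}g(y)=g^{(q)}(u,y)$, it also bounds $\Delta g(y)$ in $H^q$. □

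### 2.2 The shooting algorithm

A *structure* is a list $\mathbf N=(N_1,\dots,N_r)$ of nonnegative integers. It has $N=\sum N_i$ *nodes*, of which $N_i$ belong to constraint $i$. Node $k$ has a constraint index $i(k)$, a time $\tau_k\in(0,T)$ and a mass $\nu_k\in\mathbb R$. The times are strictly increasing within each constraint. Times belonging to different constraints may coincide, and the hyperplanes on which they do are called *walls*.

The shooting parameter $\theta=(p_0,\nu,\tau)\in\mathbb R^{n+2N}$ defines the measures $\eta_i=\sum_{i(k)=i}\nu_k\delta_{\tau_k}$. On the open set of $(\mu,\theta)$ for which (1) has a solution in $\Omega$, the *shooting mapping* is

$$\mathcal F(\mu,\theta)=E_\tau(h-\omega),\qquad E_\tau(a,\varphi):=\Big(a,\ \big(\varphi_{i(k)}(\tau_k),\dot\varphi_{i(k)}(\tau_k)\big)_{k\le N}\Big). \tag{3}$$

Its zeros satisfy the final condition and $s_{i(k)}(\tau_k)=\dot s_{i(k)}(\tau_k)=0$. For one constraint, this is the mapping of [5] without boundary arcs. When some constraints are active at $T$, we add for each of them the unknown $\eta_i(\{T\})$ and the equation $s_i(T)=0$. This extension is used only in section 3.

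**Lemma 2.3.** (i) *The final value $z(T)$ is a $C^1$ function of $(\mu,\theta)$. The function $(t,\mu,\theta)\mapsto G_l^j(z(t))$ is continuous for $j\le2q-2$, and $C^1$ for $j\le 2q-3$. In particular $\mathcal F$ is $C^1$ if $b\in C^2$.*

(ii) *On a given class, the partial derivatives of $h$ with respect to $\mu,p_0,\nu_k,\tau_k$, taken pointwise in $t$, have norm at most $C$ in $X_{2q-2}$. Moreover*

$$|\partial_{\nu_k}h-\partial_{\nu_{k'}}h|_{2q-2}\le C|\tau_k-\tau_{k'}|\qquad\text{if } i(k)=i(k'). \tag{4}$$

*The constant $C$ does not depend on the structure.*

*Proof.* The trajectory is a composition of Hamiltonian flows and jumps. Let $\Phi(t,\tau)$ be the derivative of $z(t)$ with respect to $z(\tau)$, for $\tau\le t$. A jump of mass $\nu$ has a derivative of norm at most $1+C|\nu|$, and $\sum|\nu_k|\le R$. Hence $\Phi$, $\partial_{p_0}z$ and $\partial_\mu z$ are bounded independently of the structure.

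For $e=0,1$, put $V_i^e(t,\tau)=\Phi(t,\tau)\vec G_i^{\,e}(z(\tau))$ if $\tau\le t$, and $V_i^e=0$ otherwise. The vectors $\vec G_i^{\,e}=(0,-g^{(e)}_{i,y}(y))$ are fixed by the derivative of every jump. So $V_i^e(t,\cdot)$ is continuous on $[0,t]$, and differentiation between the nodes gives $\partial_\tau V_i^0=V_i^1$. Jumps are symplectic, and $\bar H(y,p+\nu g_{i,y})=\bar H+\nu G_i^1$. It follows that, away from the node times,

$$\partial_{\nu_k}z(t)=V^0_{i(k)}(t,\tau_k),\qquad \partial_{\tau_k}z(t)=\nu_kV^1_{i(k)}(t,\tau_k). \tag{5}$$

On each region where the order of $t,\tau_1,\dots,\tau_N$ is fixed, $G_l^j(z(t))$ is smooth up to the boundary. Exchanging two simultaneous jumps changes neither its value nor (5). Across $t=\tau_k$ its value is unchanged if $j\le2q-2$. Its derivative in $\tau_k$ then changes by $\nu_k\{G_l^j,G^1_{i(k)}\}$, which is zero if $j\le2q-3$. This proves (i).

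Now let $w^e_\tau(t)=Dg_l(z(t))V_i^e(t,\tau)$. Its $j$-th piecewise derivative is $DG_l^j(z(t))V_i^e(t,\tau)$. By Lemma 2.1(ii), this is continuous at $\tau$ and at the nodes for $j\le 2q-3$. Hence $w^e_\tau$ is bounded in $W^{2q-2,\infty}$. The same argument applies to the derivatives in $\mu$ and $p_0$. Finally $w^0_{\tau'}-w^0_\tau=\int_\tau^{\tau'}w^1_v\,dv$, and the same identity holds for $V_i^0(T,\cdot)$. This gives (4). □

## 3 Almost Sure Well-Posedness of the Shooting Algorithm

In this section $\mu$ is fixed. Let $m$ be an integer with $3\le m\le2q-1$, and put

$$\xi_i(t)=\sum_{j<m}\gamma_{ij}\frac{t^j}{j!}+\int_0^t\frac{(t-t')^{m-1}}{(m-1)!}\,dW_i(t').$$

Here the $W_i$ are Brownian motions and the $\gamma_{ij}$ are standard Gaussian variables. Let $\gamma$ be a standard Gaussian vector of $\mathbb R^n$. All of these are independent. The paths of $\xi$ are in $C^{m-1,\kappa}$ for every $\kappa<1/2$, and the Cameron–Martin space of $(\gamma,\xi)$ is $X_m$.

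Given $c_0\in\mathbb R^n$, $b_0\in C^2$ and $\sigma\in(0,1]$, we take

$$\omega=(c_0,b_0)+\sigma(\gamma,\xi),\qquad\text{and we set}\qquad \beta=\frac2{4q-2m+1}. \tag{6}$$

### 3.1 Statement of main results

**Theorem 3.1 (Number of contact points).** *Assume (A0)-(A1) and let $\omega$ be given by (6), with $3\le m\le 2q-1$. For each class there is a random variable $S$ such that*

$$\sum_x e^{N(x)/4}\le S,\qquad \mathbb E\,S\le\exp(C\sigma^{-\beta}).$$

*The sum runs over all regular extremals of $(\mathcal P_\omega)$ in the class, and $C$ does not depend on $\sigma,c_0,b_0$. In particular, for $\lambda>0$, with probability at least $1-e^{-\lambda}$ all these extremals satisfy $N(x)\le4(C\sigma^{-\beta}+\lambda)$.*

**Theorem 3.2 (Well-posedness).** *Under the same assumptions, the following holds almost surely. Each class contains finitely many regular extremals, and for every regular extremal:*

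(i) *the contact points are finitely many, all of them are essential, and none is at time $0$;*

(ii) *those in $(0,T)$ are reducible touch points, and those at $T$ satisfy $\dot s_i(T)<0$;*

(iii) *the Jacobian $D_\theta\mathcal F$ of the corresponding shooting mapping is invertible.*

Newton's method applied to (3) therefore converges locally and superlinearly to each regular extremal.

### 3.2 Proof of the bound on the number of contact points (Theorem 3.1)

We first count the solutions of an abstract variational inequality, which need not be monotone.

Let $X$ be a Hilbert space with orthonormal basis $(e_j)$, and let $\zeta(x)=\sum_j\zeta_j\langle e_j,x\rangle$, with independent standard Gaussian $\zeta_j$. Let $\mathcal B\subset X$ be a compact, convex, symmetric set on which this series converges uniformly, almost surely and in mean square. Let $K\subset\mathcal B$ be compact and convex, and let $\mathcal A$ be the space of continuous affine functions on $K$, with the uniform norm. An element of $X$ defines an element of $\mathcal A$ through the scalar product.

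Let $k:K\to\mathcal B$ be Lipschitz continuous with constant $1/10$. We call $x\in K$ a *solution for* $a\in\mathcal A$ if $x$ maximizes the affine function $a+k(x)$ over $K$. We write $\dim x$ for the supremum of the dimensions of the finite dimensional subspaces $V$ such that $x+v\in K$ for all small $v\in V$.

**Proposition 3.1.** *There is a Borel function $S:\mathcal A\to[0,\infty]$ such that:*

(i) *for every $a\in\mathcal A$, the sum of $e^{(\dim x)/4}$ over all solutions $x$ for $a$ is at most $S(a)$;*

(ii) *for every random element $a$ of $\mathcal A$,*

$$\mathbb E\,S(a)\le\sup\sum_j\mathbb P(a+F_j\in A_j),$$

*the supremum being over finite families of points $F_j\in2\mathcal B$ and of disjoint Borel sets $A_j\subset\mathcal A$.*

*Proof.* Let $P(a)$ be the maximizer of $a(x)-|x|^2/2$ over $K$. It depends continuously on $a$. Put $F(x)=x+k(x)$. Then $x$ is a solution for $a$ iff $x=P(a+F(x))$. For $\varepsilon=1,1/2,1/3,\dots$ define

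$$S_\varepsilon(a)=\mathbb E_\zeta\exp\Big(\frac{\zeta(F(x))}{\varepsilon}-\frac{|F(x)|^2}{2\varepsilon^2}\Big),\qquad\text{where } x=P(a+\varepsilon\zeta), \tag{7}$$

and let $S=\liminf_{\varepsilon\to0} S_\varepsilon$.

*Step 1: proof of (ii).* Take $a$ independent of $\zeta$. Replace first $F\circ P$ in (7) by a function taking finitely many values $F_j\in 2\mathcal B$ on disjoint Borel sets $A_j$. By the Cameron–Martin formula for $\zeta$, the expectation of (7) becomes $\sum_j\mathbb P(a+F_j\in A_j-\varepsilon\zeta)$. For fixed $\zeta$ the sets $A_j-\varepsilon\zeta$ are disjoint, so this is at most the supremum in (ii).

Now approximate $F\circ P$ pointwise by such functions. Since $\zeta$ is continuous on $2\mathcal B$, Fatou's lemma gives the bound for $S_\varepsilon$, and then for $S$.

*Step 2: centering at a solution.* Fix $a$, a solution $x_0$, and $\delta>0$. Put $a_0=a+F(x_0)$. Let $I_\varepsilon$ be the contribution to (7) of the event $|x-x_0|<\delta$. From now on write

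$$x=P(a_0+\varepsilon\zeta),\qquad\Delta x=x-x_0,\qquad\Delta F=F(x)-F(x_0).$$

Translating $\zeta$ by $F(x_0)/\varepsilon$, we obtain

$$I_\varepsilon=\mathbb E\big[e^{Y}1_{|\Delta x|<\delta}\big],\qquad Y=\frac{\zeta(\Delta F)}\varepsilon-\frac{|\Delta F|^2}{2\varepsilon^2}.$$

Put $Z=\zeta(\Delta x)/\varepsilon$. Let $V$ be a finite dimensional subspace and $\varrho>0$ be such that $x_0+v\in K$ for $v\in V$, $|v|\le\varrho$. Then $x_0+v$ also maximizes $a_0-\langle x_0,\cdot\rangle$ over $K$. Compare its value with that of $x$, and add the optimality condition for $x$ tested at $x_0+v$. The result is

$$\varepsilon\zeta(v)-\langle\Delta x,v\rangle+|\Delta x|^2\le\varepsilon^2Z. \tag{8}$$

With $v=0$ we get $|\Delta x|^2\le\varepsilon^2Z$. Let $\zeta_V$ be the restriction of $\zeta$ to $V$, a standard Gaussian vector of $V$. Maximizing over $v$ in (8) gives $|\zeta_V|\le\sqrt Z+\varepsilon Z/\varrho$. Hence $\liminf Z\ge|\zeta_V|^2$, and by Fatou's lemma

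$$\liminf_{\varepsilon\to0}\mathbb EZ\ge\dim x_0. \tag{9}$$

*Step 3: a trace inequality.* The mapping $v\mapsto P(a_0+\varepsilon\zeta+v)$ is nonexpansive on $X$, and it is the gradient of a convex function. By the theorems of Rademacher and Fubini, almost surely this mapping and its composition with $k$ are differentiable at $0$ along each subspace $\operatorname{span}(e_1,\dots,e_d)$. The derivatives extend to bounded operators $A$ and $B$ on $X$.

The operator $A$ is symmetric and nonnegative, and $|Bv|\le|Av|/10$. Thus $B=UA$ with $\|U\|\le1/10$, so that $\sum_j|\langle e_j,Be_j\rangle|\le\frac1{10}\operatorname{tr}A$. Gaussian integration by parts gives

$$\mathbb E\,\zeta_j\langle e_j,\Delta x\rangle=\varepsilon\,\mathbb E\langle e_j,Ae_j\rangle,\qquad \mathbb E\,\zeta_j\langle e_j,k(x)-k(x_0)\rangle=\varepsilon\,\mathbb E\langle e_j,Be_j\rangle.$$

We may sum over $j$ by the uniform convergence on $\mathcal B$. This yields $\mathbb EZ=\mathbb E\operatorname{tr}A<\infty$ and $|\mathbb E\,\zeta(k(x)-k(x_0))|\le\varepsilon\,\mathbb EZ/10$. Since $|\Delta F|\le\frac{11}{10}|\Delta x|$, we conclude that

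$$\mathbb EY\ge\Big(\frac9{10}-\frac{121}{200}\Big)\mathbb EZ\ge\frac14\,\mathbb EZ. \tag{10}$$

*Step 4: proof of (i).* Let $M=\sup_{\mathcal B}|\zeta|$, which is square integrable, and let $\mathcal E=\{|\Delta x|<\delta\}$. We have $|\Delta x|^2\le2\varepsilon M$ and $Y\le4M/\varepsilon$. Outside $\mathcal E$, therefore, $M\ge\delta^2/(2\varepsilon)$ and $Y\le8M^2/\delta^2$. Hence $\mathbb P(\mathcal E)\to1$ and $\mathbb E[Y1_{\mathcal E}]\ge\mathbb EY-o(1)$. Jensen's inequality gives

$$I_\varepsilon\ge\mathbb P(\mathcal E)\exp\big(\mathbb E[Y1_{\mathcal E}]/\mathbb P(\mathcal E)\big).$$

By (9) and (10), $\liminf I_\varepsilon\ge e^{(\dim x_0)/4}$. For finitely many distinct solutions and small $\delta$, the corresponding events in (7) are disjoint, so their contributions add. □

*Proof of Theorem 3.1.* Take $X=X_q$ and

$$K=\{(p_0,\eta):\ |p_0|\le R,\ \eta\ge0,\ |\eta|\le R+1\}.$$

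On this compact convex set the topology of $X_q$ is the weak\* topology. Hence $\omega$ defines an element of $\mathcal A$, namely $x\mapsto c\cdot p_0+\int b\cdot d\eta$.

Choose $\mathcal B=\mathcal B_\rho$ containing $K$ and the values of $h$ on the class. Lemma A.1(i) gives the required convergence of $\zeta$. By Lemma 2.2, $h$ is $L$-Lipschitz on the part of $K$ that corresponds to the class, and we may take $L\ge1$. Extend it to $K$ by Kirszbraun's theorem, and compose with the projection onto $\mathcal B$. Put $k=h/(10L)$ and $a=-\omega/(10L)$.

Let $x$ be a regular extremal in the class. By (2), the affine function $h(x)-\omega$ is $(p_0',\eta')\mapsto-\int s\cdot d\eta'$. It is nonpositive on $K$ and zero at $x$. So $x$ is a solution for $a$.

Moreover $\dim x\ge N(x)$. Indeed, take disjoint neighborhoods of finitely many points of each $\operatorname{supp}\eta_i$. The restrictions of the $\eta_i$ to them are linearly independent, and small combinations of these restrictions can be added to $\eta$ without leaving $K$.

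Finally $2\mathcal B\subset X_m$. Let $\sigma'=\sigma/(10L)$, and let $\zeta^m$ be the canonical Gaussian process on $X_m$. By the Cameron–Martin formula for $(\gamma,\xi)$, the supremum in Proposition 3.1(ii) is at most

$$\mathbb E\sup_{F\in2\mathcal B}\exp\Big(\frac{\zeta^m(F)}{\sigma'}-\frac{|F|_m^2}{2\sigma'^2}\Big).$$

Lemma A.1(ii) bounds this by $\exp(C\sigma^{-\beta})$. The last assertion of the theorem follows from Markov's inequality. □

### 3.3 Proof of the well-posedness (Theorem 3.2)

The following observation will also serve in section 4. Consider $c$ together with finitely many values $b_i^{(j)}(\tau)$, $j\le m-1$, for distinct triples $(i,j,\tau)$. By Hermite interpolation, the corresponding linear forms on $X_m$ are independent. These variables therefore form a nondegenerate Gaussian vector, whose covariance is continuous in the times. Consequently $\mathcal F(\mu,\theta)$ has a locally bounded density, and the same holds when further derivatives of $s$ of order at most $m-1$, at the nodes or at $T$, are appended to it.

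Apply Theorem 3.1 to an exhausting sequence of classes. Almost surely, each class contains finitely many regular extremals, and all have $N(x)<\infty$. Also $b_i(0)\ne g_i(y_0)$ almost surely.

There are countably many structures, including those with constraints active at $T$. By Lemmas 2.3 and A.2, almost surely every zero of every shooting mapping has an invertible Jacobian and nonzero masses. It also satisfies $\ddot s_{i(k)}(\tau_k)\ne0$ at each node, and $\dot s_i(T)\ne0$ for each constraint declared active at $T$.

The support of the multiplier of a regular extremal gives such a zero. A contact point outside the support could be added with mass zero, which has been excluded. This proves (i) and (iii). The signs in (ii) follow from $s\ge0$. □

## 4 Continuation with Finitely Many Changes of Structure

We now let $\mu$ vary in $[0,1]$ and write $(\mathcal P^\mu_\omega)$. The same $\omega$ is used for all $\mu$. In this section

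$$q\ge3,\qquad m=4,\qquad b_0\in C^4. \tag{11}$$

Let $\mathcal Z$ be the set of $(\mu,p_0,\eta)$ such that $\mu\in[0,1]$ and $(p_0,\eta)$ is a regular extremal of $(\mathcal P_\omega^\mu)$. Measures carry the weak\* topology. As in any homotopy method, an a priori bound is needed. We also keep the endpoint assumptions of [5].

**(A2)** All elements of $\mathcal Z$ belong to one class, which may depend on $\omega$, and none has a contact point at time $0$ or $T$.

A *transition* is an element of $\mathcal Z$ with $N(x)<\infty$ that has a nonessential contact point.

**Theorem 4.1 (Finite continuation).** *Assume (A0), (A1) and (11). For almost every $\omega$ given by (6) for which (A2) holds, let $\Gamma$ be a connected component of $\mathcal Z$ that meets $\{\mu=0\}$ or $\{\mu=1\}$. Then:*

(i) *$\Gamma$ is a compact arc. Its two endpoints are its only points with $\mu\in\{0,1\}$.*

(ii) *Every element of $\Gamma$ has finitely many contact points, and all are reducible touch points.*

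(iii) *$\Gamma$ contains finitely many transitions. Each has exactly one nonessential touch point, which is essential on one side of the transition and absent on the other.*

(iv) *The transitions divide $\Gamma$ into finitely many closed pieces. Each is a $C^1$ curve of zeros of one shooting mapping, along which $D_{(\mu,\theta)}\mathcal F$ has full rank.*

*In particular, if $(\mathcal P^0_\omega)$ has exactly one regular extremal, the path issued from it reaches a regular extremal of $(\mathcal P^1_\omega)$ after finitely many changes of structure.*

The path may have turning points in $\mu$. It is followed by two rules: remove a node when its mass reaches zero, and add a node of mass zero when a local minimum of some $s_i$ reaches zero. The structure at $\mu=1$ need not be known in advance.

**Remark 4.1.** Suppose that $f$ and $g$ are affine, that the costs are convex quadratic with $\ell_{uu}$ positive definite, and that $(\mathcal P_\omega)$ has a strictly feasible trajectory. Take $g_i^\mu=g_i-(1-\mu)M$, where the integer $M$ is so large that the unconstrained solution is strictly feasible for $\mu=0$. Coercivity bounds the solutions, and strict feasibility bounds the multipliers. Thus (A2) reduces to the absence of contact at $T$. When this holds, and under (11), the path almost surely leads from the unconstrained solution to the solution of $(\mathcal P_\omega)$.

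### 4.1 Counting the transitions

**Proposition 4.1.** *Assume (A0), (A1) and (11). Almost surely, each class contains only finitely many zeros $(\mu,\theta)$ of shooting mappings with a vanishing mass, all structures being counted together.*

The proof rests on an estimate of the Jacobian which remains integrable when nodes cluster. We first normalize the equations.

Consider one constraint, and number its nodes $\tau_1<\dots<\tau_{N_i}$. Its *gaps* are $d_k=\tau_{k+1}-\tau_k$, $1\le k<N_i$. Put $d_0=T$ and $D_k^\pm=d_k+d_{k\pm1}$. Replace the $2N_i$ forms $\varphi(\tau_k),\dot\varphi(\tau_k)$ by the following divided differences:

$$[\tau_1],\qquad[\tau_1,\tau_1],\qquad[\tau_1,\tau_1,\tau_2],\qquad\lambda_1^-=[\tau_1,\tau_1,\tau_2,\tau_2],$$

$$\lambda_k^-=(D_k^-)^{1/2}[\tau_{k-1},\tau_k,\tau_k,\tau_{k+1},\tau_{k+1}],\qquad 2\le k\le N_i-1,$$

$$\lambda_k^+=(D_k^+)^{1/2}[\tau_k,\tau_k,\tau_{k+1},\tau_{k+1},\tau_{k+2}],\qquad 1\le k\le N_i-2.$$

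If $N_i=1$, only the first two are kept. Doing so for every constraint, and leaving the component in $\mathbb R^n$ unchanged, we obtain an operator

$$\Lambda_\tau=U(\tau)E_\tau:\ X_4\to\mathbb R^{n+2N},$$

where $U(\tau)$ is a smooth invertible matrix. By Lemma A.3,

$$C^{-1}|v|\le|\Lambda_\tau^*v|_4\le C|v|, \tag{12}$$

with $C$ independent of the structure and of $\tau$.

Mark one node. Let $\tilde{\mathcal F}$ be the restriction of $\Lambda_\tau(h-\omega)$ to the hyperplane where the marked mass is zero. As $\mu$ is now a variable, the Jacobian of $\tilde{\mathcal F}$ is square. Fix $\kappa=15/32$.

**Lemma 4.1.** *For each class and each $M$, there is a constant $C$, independent of the structure, with the following property. If $\|b\|_{C^{3,\kappa}}\le M$, then at every zero of $\tilde{\mathcal F}$ in the class,*

$$|\det D\tilde{\mathcal F}|\le C^N\prod_{\rm gaps}d^{-15/16}.$$

*The product runs over the gaps of all constraints.*

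*Proof.* *Step 1: the columns.* Since $4\le2q-2$, Lemma 2.3(ii) and (12) show that the columns for $\mu$, $p_0$ and the unmarked masses are bounded. Within each constraint, replace the mass columns, except the first, by their successive differences. By (4), each difference is at most $C$ times the distance between two consecutive unmarked nodes.

Call *exceptional* the shorter of the gaps adjacent to the marked node, if there is any. The sum of the gaps adjacent to that node is at most twice the longer one. So the product of the norms of the mass columns is now at most

$$C^N\prod_{\text{nonexceptional gaps}}d. \tag{13}$$

At a zero, the column for $\tau_k$ is $\Lambda_\tau\partial_{\tau_k}h-J_k$, and its first term is bounded. Here $J_k$ is $s_k'':=\ddot s_{i(k)}(\tau_k)$ times the vector of the coefficients of $\dot\varphi_{i(k)}(\tau_k)$ in the forms above.

Expand the determinant by multilinearity in these $N$ columns. In each term, bound it by the product of the norms of the other columns times the volume spanned by the chosen $J_k$. By the Cauchy–Binet formula, this volume is at most $C^N$ times the largest minor of the matrix $J=(J_k)$. In view of (13), it suffices to prove that every minor of $J$ is at most

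$$C^N\,d_{\rm exc}^{-15/16}\prod_{\text{nonexceptional gaps}}d^{-31/16}, \tag{14}$$

the factor with $d_{\rm exc}$ being omitted if there is no exceptional gap. The matrix $J$ has one block per constraint, so we consider a single constraint.

*Step 2: the entries of $J$.* By Lemma 2.2(i), $s$ is bounded in $C^{3,\kappa}$. It has a double zero at each end of a gap, so its second and third derivatives vanish somewhere in the gap. Hence $|s_k''|\le Cd^{1+\kappa}$ for each gap $d$ adjacent to $\tau_k$. Using $\min(d,d')\le2dd'/(d+d')$, we get

$$\frac{|s_k''|}{d_{k-1}}\le C\,\frac{d_k^{1+\kappa}}{D_k^-},\qquad\frac{|s''_{k+1}|}{d_{k+1}}\le C\,\frac{d_k^{1+\kappa}}{D_k^+}. \tag{15}$$

The coefficient of $\dot\varphi(\tau_k)$ in one of our divided differences is zero unless $\tau_k$ occurs twice. In that case it is $\prod(\tau_k-t)^{-1}$, the product being over the other arguments $t$. So the first three rows of $J$ are bounded. The rows $\lambda_k^-$ and $\lambda_k^+$ are supported in columns $k$ and $k+1$, where for $k\ge2$ they are

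$$\frac{(D_k^-)^{1/2}}{d_k^2}\Big(\frac{s_k''}{d_{k-1}},\ \frac{s_{k+1}''}{D_k^-}\Big),\qquad-\frac{(D_k^+)^{1/2}}{d_k^2}\Big(\frac{s_k''}{D_k^+},\ \frac{s_{k+1}''}{d_{k+1}}\Big).$$

By (15), the norm of the row $\lambda_k^\pm$ is at most

$$C\,d_k^{\kappa-1}(D_k^\pm)^{-1/2}. \tag{16}$$

There is a cancellation in the $2\times2$ determinant of these two rows, because $D_k^-D_k^+-d_{k-1}d_{k+1}\le d_k(D_k^-+D_k^+)$. With (15), the absolute value of this determinant is at most

$$C\,d_k^{2\kappa-1}\,\frac{D_k^-+D_k^+}{(D_k^-D_k^+)^{3/2}}. \tag{17}$$

The row $\lambda_1^-$ is $d_1^{-2}(s_1'',s_2'')$. Its norm is at most $Cd_1^{\kappa-1}$, and its determinant with $\lambda_1^+$ is at most $Cd_1^{2\kappa-1}(D_1^+)^{-3/2}$. Since $d_0=T$, the bounds (16) and (17) also hold for $k=1$.

*Step 3: the minors.* Take a nonzero minor. Let $n_k\in\{0,1,2\}$ be the number of rows among $\lambda_k^\pm$ that it uses. Two adjacent gaps cannot both have $n_k=2$, since four rows would then be supported in three columns.

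If $n_k=2$, the $2\times2$ determinant factors out of the minor. To the remaining rows we apply Hadamard's inequality. The minor is thus bounded by $C^N$ times a product containing a factor (16) for each $n_k=1$ and a factor (17) for each $n_k=2$.

Set $\kappa=1/2$ in these factors for the moment. The true value costs at most an additional $Cd_k^{-1/16}$ per gap. The inequality $D_k^\pm\ge d_k$ bounds the factor of gap $k$ by $Cd_k^{-n_k}$.

We may also use $D_k^\pm\ge d_k^{1-t}d_{k\pm1}^t$, $0\le t\le1$, which transfers part of the exponent $n_k$ to a neighbor. If $n_k=1$, up to $1/2$ can be transferred to the neighbor appearing in (16). If $n_k=2$, we bound the numerator of (17) by twice its larger term; then up to $1/2$ can be transferred to one neighbor and up to $3/2$ to the other. A transfer to $d_0=T$ costs only a constant. We make the following transfers.

- If the exceptional gap has $n_k=1$, it transfers $1/8$. If it has $n_k=2$, it transfers $1/2$ to one neighbor and $5/8$ to the other.
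- Every other gap with $n_k=2$ transfers $1/4$ to its neighbor on the side away from the exceptional gap. If the constraint has no exceptional gap, the transfer is made to the right.

The exceptional gap receives nothing and keeps at most $7/8$. Every other gap receives from one side only. If it has $n_k\le1$, it ends with at most $1+5/8$. If it has $n_k=2$, its neighbors use at most one row each, so it receives at most $1/8$ and ends with at most $2-1/4+1/8=15/8$.

Adding $1/16$ to each exponent, and recalling that all gaps are at most $T$, we obtain (14). □

*Proof of Proposition 4.1.* By Lemma A.2(ii), almost surely no zero with a vanishing mass lies on a wall.

Fix $M$, a class $(Q,R)$, a structure and a marked node. Let $O$ be the open set of parameters, off the walls, for which the trajectory and its left limits lie in the interior of $Q$, $|p_0|<R$ and $\sum|\nu_k|<R$. By (12), the Gaussian vector $\tilde{\mathcal F}$ has a density at most $C^N$ at each point of $O$. Here $C$ may depend on $\sigma$.

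Apply Lemma A.2(i), taking as weight $\Psi$ the bound of Lemma 4.1. On the event $\|b\|_{C^{3,\kappa}}\le M$, each zero contributes at least one to the weighted sum. On this event, the number of zeros in $O$ is therefore majorized by a random variable of expectation at most

$$C^N\int_O\prod_{\rm gaps}d^{-15/16}\le\frac{C_1^N}{(N-1)!}.$$

Indeed $d^{-15/16}$ is integrable on $(0,T)$, and the $N-1$ free masses range over a set of volume $(2R)^{N-1}/(N-1)!$.

There are at most $N(N+1)^r$ marked structures with $N$ nodes, so these expectations have a finite sum. We conclude by letting $M$ and the class increase along a sequence. □

### 4.2 Structure of the path (Proof of Theorem 4.1)

**Lemma 4.2.** *Almost surely, the following holds for every structure.*

(i) *The restriction of $\mathcal F$ to any of the hyperplanes $\{\nu_k=0\}$, $\{\mu=0\}$, $\{\mu=1\}$ has an invertible Jacobian at its zeros. No zero lies on two of these hyperplanes.*

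(ii) *$D_{(\mu,\theta)}\mathcal F$ has full rank at every zero.*

(iii) *At no zero do the second and third derivatives of $s_{i(k)}$ both vanish at $\tau_k$.*

*Proof.* We use the observation on densities made in section 3.3. Point (i) is Lemma A.2 applied to the restrictions. For (iii), apply Lemma A.2(ii) to $(\mathcal F,\ddot s_{i(k)}(\tau_k))$, with $\psi$ equal to the third derivative. This mapping acts between spaces of the same dimension, and it is $C^1$ by Lemma 2.3(i), since $q\ge3$ and $b\in C^3$.

On a wall, (ii) follows from Lemma A.2(i) applied to the restriction to the wall. Off the walls, $\mathcal F$ is $C^2$. Let $V\subset X_4$ be the product of $\mathbb R^n$ and the space of vector polynomials of degree less than $2N$. Write $\omega=\omega'+v$, where $v$ is a nondegenerate Gaussian vector of $V$ independent of $\omega'$.

Since $E_\tau$ maps $V$ onto $\mathbb R^{n+2N}$, the mapping $(\mu,\theta,v)\mapsto\mathcal F$ is a $C^2$ submersion. Its zero set is a $C^2$ manifold of dimension $\dim V+1$. By Sard's theorem, almost every $v$ is a regular value of the projection of this manifold onto $V$. For such $v$, (ii) holds off the walls. □

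Fix $\omega$ satisfying (A2), Lemma 4.2 and Proposition 4.1, as well as Theorem 3.2 for $\mu=0$ and $\mu=1$.

*Compactness.* Take a sequence in $\mathcal Z$. By (A2) and the theorems of Ascoli and Helly, along a subsequence $\mu$ and $p_0$ converge, $\eta$ converges weakly\*, $y$ uniformly and $p$ pointwise. We can pass to the limit in (1) at $T$ and at every time that is not an atom of the limit measure. So the limit, taken right-continuous, solves (1) in the same class.

By Lemma 2.2(i), the functions $s$ converge in $C^2$, and (2) passes to the limit. Hence $\mathcal Z$ is compact. By the uniqueness in Lemma 2.2(ii), $s\in C^2$ depends continuously on the point of $\mathcal Z$.

*Elements with finite support.* Let $\mathcal Z_f$ be the subset where $N(x)<\infty$, and take one of its points. Any finite set of contact points containing the support of the multiplier gives a zero of a shooting mapping. Since $s\ge0$, a vanishing second derivative at a contact point forces a vanishing third derivative. By Lemma 4.2(iii), all contact points are therefore reducible touch points. By Lemma 4.2(i), at most one is nonessential, and none is if $\mu\in\{0,1\}$.

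Consider a function that is $C^2$-close to $s$. It has exactly one local minimum near each contact point, and it is positive elsewhere. Hence nearby elements of $\mathcal Z$ have multipliers supported by these minima, with nearby masses. In particular $\mathcal Z_f$ is open in $\mathcal Z$.

*Local form of $\mathcal Z_f$.* Suppose first that all touch points are essential. Nearby elements of $\mathcal Z$ then give nearby zeros of the same shooting mapping. Conversely, nearby zeros satisfy (2). By Lemma 4.2(ii), $\mathcal Z$ is locally a $C^1$ arc. If $\mu\in\{0,1\}$, it is locally a half-arc, by Lemma 4.2(i).

Suppose next that the touch point $\tau_*$ is nonessential, and include it as a node with mass $\nu_*=0$. The nearby extremals at which this contact persists are the zeros of $\mathcal F$ with $\nu_*\ge0$. By Lemma 4.2(i), they form a $C^1$ half-arc parametrized by $\nu_*$.

The nearby extremals with no mass near $\tau_*$ are given by $\mathcal F'=0$ and $s_*\ge0$. Here $\mathcal F'$ is the shooting mapping without this node, and $s_*$ is the local minimum value of the corresponding $s_i$ near $\tau_*$. Up to a sign, $(\mathcal F',s_*)$ is obtained from the restriction of $\mathcal F$ to $\{\nu_*=0\}$ by eliminating $\tau_*$ through the equation $\dot s_i(\tau_*)=0$. This is possible since $\ddot s_i(\tau_*)>0$.

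By Lemma 4.2(i), $(\mathcal F',s_*)$ therefore has an invertible Jacobian. These extremals thus form a second $C^1$ half-arc, parametrized by $s_*\ge0$. The two half-arcs meet only at the transition.

*Conclusion.* We have shown that $\mathcal Z_f$ is a one-dimensional topological manifold, whose boundary is its intersection with $\{\mu=0\}\cup\{\mu=1\}$. By Theorem 3.2, it contains all elements of $\mathcal Z$ with $\mu\in\{0,1\}$. Let $\Gamma$ be the component of $\mathcal Z_f$ through one of them.

The function $N$ is locally constant on $\Gamma$ away from the transitions, and these are finitely many by Proposition 4.1. So $N$ is bounded on $\Gamma$. A weak\* limit of measures supported by at most $N_0$ points is supported by at most $N_0$ points. Hence the closure of $\Gamma$ in $\mathcal Z$ lies in $\mathcal Z_f$, and therefore equals $\Gamma$.

Thus $\Gamma$ is compact and open in $\mathcal Z$, so it is a component of $\mathcal Z$. A compact connected one-dimensional manifold with nonempty boundary is an arc. Assertions (i)-(iv) now follow from the local description. If there is only one regular extremal at $\mu=0$, the other endpoint of its arc must have $\mu=1$. □

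## 5 Sharpness of the Results

We use the extension of Robbins' example given in [5, Remark 4.2]:

$$\min\int_0^T\Big(y+\frac{u^2}2\Big)dt+c\cdot\mathbf y(T),\qquad y^{(q)}=u,\qquad-y\le b. \tag{18}$$

Here $q\ge3$ and $\mathbf y=(y,\dots,y^{(q-1)})$. As shown there, $\mathbf y(0)$ can be chosen so that, for $\omega=0$, the solution $\bar y$ is positive on an interval $[0,t_0)$ and zero on $[t_0,T]$. Its multiplier $\bar\eta$ is Lebesgue measure on $(t_0,T)$. We fix such an initial condition.

**Proposition 5.1.** (i) *Let $\omega=\sigma(\gamma,\xi)$ with $m=q$. There is $C>0$ such that, with probability tending to one as $\sigma\to0$, the number of touch points of the solution of (18) lies between $C^{-1}\sigma^{-2/(2q+1)}$ and $C\sigma^{-2/(2q+1)}$.*

(ii) *For all $\omega$ small enough in $\mathbb R^q\times C^{2q}$, the solution of (18) has a boundary arc.*

*Proof.* The problem is strongly convex, and $\bar y+\delta t^q$ is strictly feasible for every $\delta>0$ when $\omega=0$. It follows that, as $\omega\to0$ in $\mathbb R^q\times C[0,T]$, the solution $y$ exists, has a multiplier $\eta$, and tends to $\bar y$ in $H^q$. In particular $\operatorname{supp}\eta$ stays away from $0$.

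Put $w=y-\bar y$ and $\lambda=\eta-\bar\eta$. For $v\in H^q$ with $\mathbf v(0)=0$, the optimality conditions give

$$\int_0^Tw^{(q)}v^{(q)}dt+c\cdot\mathbf v(T)=\int v\,d\lambda,\qquad\int(w+b)\,d\lambda\le0. \tag{19}$$

The choice $v=t^q$ bounds $|\eta|$. So for small $\omega$ the extremal lies in a fixed class.

(i) The upper bound follows from Theorems 3.1 and 3.2, with $\beta=2/(2q+1)$.

Write $|\lambda|_q$ for the norm of $\lambda$ in the dual of $H^q$. Since $\lambda$ vanishes near $0$, (19) gives $|\lambda|_q\le C(\|w^{(q)}\|_2+|c|)$. Taking $v=w$, we deduce

$$|\lambda|_q^2\le C_1\sigma\Big|\int\xi\,d\lambda\Big|+C_1|c|^2 .$$

As $m=q$, the process $\lambda\mapsto\int\xi\,d\lambda$ is a restriction of the canonical process on $X_q$. Apply Lemma A.1(ii), with $C_1\sigma$ in place of $\sigma$, and Markov's inequality. With probability tending to one, all measures $\lambda$ of total variation below a fixed constant satisfy

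$$C_1\sigma\Big|\int\xi\,d\lambda\Big|-\tfrac12|\lambda|_q^2\le C\sigma^{2-\beta}.$$

Since $2-\beta=2q\beta$, we obtain $|\lambda|_q\le C\sigma^{q\beta}$ with probability tending to one.

Let $N$ be the number of touch points. Divide $(t_0,T)$ into $2N+2$ equal open intervals, and choose $N+1$ of them that contain no touch point. Let $v$ be the sum of copies of a fixed nonnegative bump function of height one, rescaled to these intervals. Then $|\int v\,d\lambda|=\int v\,dt\ge C^{-1}$ and $\|v\|_{H^q}\le C(N+1)^q$. Hence $(N+1)^{-q}\le C\sigma^{q\beta}$, which is the lower bound.

(ii) On $(t_0,T)$ the function $s=y+b\ge0$ satisfies

$$(-1)^qs^{(2q)}=\eta-\alpha,\qquad s\,\eta=0,\qquad \alpha:=1-(-1)^qb^{(2q)}\ge\tfrac12 .$$

We use a local energy argument in the spirit of [2]. Let $I_\rho\subset(t_0,T)$ be concentric intervals of radius $\rho\in[\rho_0/2,\rho_0]$, and put $e(\rho)=\int_{I_\rho}(s+|s^{(q)}|^2)dt$. Then $e(\rho_0)\to0$ as $\omega\to0$, so we may assume $e(\rho_0)\le1$.

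Test the equation with $\chi s$, where $\chi$ is a cutoff function supported in $I_\rho$ and equal to one on $I_{\rho-\delta}$. Use the Gagliardo–Nirenberg inequality

$$\|s\|_{H^{q-1}}\le C\big(\|s\|_1^{2\vartheta}\|s^{(q)}\|_2^{1-2\vartheta}+\|s\|_1\big),\qquad\vartheta=\frac1{2q+1},$$

on $I_\rho$. This gives

$$e(\rho-\delta)\le C\delta^{-q}\|s\|_{H^{q-1}(I_\rho)}\|s^{(q)}\|_{L^2(I_\rho)}\le C\delta^{-q}e(\rho)^{1+\vartheta}.$$

The numbers $e_j=e(\rho_0(1+2^{-j})/2)$ thus satisfy $e_{j+1}\le C2^{qj}e_j^{1+\vartheta}$. If $e_0$ is small, induction gives $e_j\le2^{-qj/\vartheta}e_0$. Hence $s=0$ on $I_{\rho_0/2}$. □

**Remark 5.1.** Since $b_0$ is arbitrary in (6), the choice $m=2q-1$ shows that the conclusions of Theorem 3.2 hold for a dense set of data in $\mathbb R^n\times C^{2q-2}$. By Proposition 5.1(ii), this fails in $\mathbb R^n\times C^{2q}$. We have not treated the intermediate noise $m=2q$. Nor do we claim that the number of transitions in Theorem 4.1 is polynomial in $1/\sigma$.

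## A Technical lemmas

The first lemma follows the covering argument of Mourtada [19] for the Wills functional. The standard facts on Gaussian processes that it uses can be found in [4].

**Lemma A.1.** *Let $1\le m\le2q-1$ and $\rho>0$, and let $\zeta^m=\sum_j\zeta_j\langle e_j,\cdot\rangle$ be the canonical Gaussian process on $X_m$.*

(i) *The series converges uniformly on $\mathcal B_\rho$, almost surely and in mean square.*

(ii) *For $0<\sigma\le1$ and $\beta=2/(4q-2m+1)$,*

$$\mathbb E\sup_{F\in\mathcal B_\rho}\exp\Big(\frac{\zeta^m(F)}\sigma-\frac{|F|_m^2}{2\sigma^2}\Big)\le\exp(C\sigma^{-\beta}).$$

*Proof.* Put $k=2q-m\ge1$. By the theorem of Birman and Solomjak [3], a bounded subset of $W^{k,1}(0,T)$ can be covered by $\exp(C\delta^{-1/k})$ balls of $L^2$ of radius $\delta$. The same holds for its closure in $L^2$, and therefore for $\mathcal B_\rho$ in $X_m$. Dudley's entropy integral converges, so $\zeta^m$ has a continuous version on $\mathcal B_\rho$. Then (i) follows from the theorems of Itô–Nisio and Fernique.

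Cover $\mathcal B_\rho$ by $\exp(C\delta^{-1/k})$ balls of radius $\delta$, and bound the supremum by the sum of the suprema over the pieces. For a piece with center $F_0$, the Cameron–Martin formula allows us to replace $F$ by $F-F_0$ without changing the expectation. Dudley's bound gives $\mathbb E\sup\zeta^m(F-F_0)\le C\delta^{1-1/(2k)}$ on the piece. By Gaussian concentration, its contribution is at most

$$\exp\Big(\frac{C\delta^{1-1/(2k)}}\sigma+\frac{\delta^2}{2\sigma^2}\Big).$$

The choice $\delta=\sigma^{2k/(2k+1)}$ gives (ii). □

The next lemma is a form of the Kac–Rice inequality and of Bulinskaya's lemma; see [1].

**Lemma A.2.** *Let $O\subset\mathbb R^d$ be open, and let $\mathcal F:O\to\mathbb R^d$ be a random $C^1$ mapping. Assume that $\mathcal F(\theta)$ has a density bounded by $\pi(\theta)$, where $\pi$ is measurable and locally bounded.*

(i) *For every continuous $\Psi>0$, the sum of $\Psi/|\det D\mathcal F|$ over the zeros of $\mathcal F$, with $1/0=\infty$, is majorized by a random variable of expectation at most $\int_O\Psi\pi$. In particular, almost surely $D\mathcal F$ is invertible at all zeros.*

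(ii) *Let $\psi$ be either a fixed nonconstant affine function, or a random continuous function such that $(\mathcal F(\theta),\psi(\theta))$ has a density bounded locally uniformly in $\theta$. Then almost surely $\mathcal F$ and $\psi$ have no common zero.*

*Proof.* Let $B_\delta$ be the ball of radius $\delta$ in $\mathbb R^d$. For any open $O'\subset O$, and $\delta\to0$ along a sequence,

$$\sum_{\theta\in O',\ \mathcal F(\theta)=0}\frac{\Psi(\theta)}{|\det D\mathcal F(\theta)|}\le\liminf_{\delta\to0}\frac1{|B_\delta|}\int_{O'}\Psi\,1_{|\mathcal F|<\delta}\,d\theta. \tag{20}$$

To see this, take disjoint neighborhoods of finitely many zeros $\theta_j$, substitute $\theta=\theta_j+\delta v$ in each, and use Fatou's lemma. A second use of Fatou's lemma bounds the expectation of the right-hand side, which proves the first part of (i). The second part follows by exhausting $O$ with relatively compact open sets $O_0$.

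For (ii), take $\Psi=1$ and $O'=\{\theta\in O_0:|\psi(\theta)|<\varepsilon\}$. The right-hand side of (20) has expectation $O(\varepsilon)$, so its infimum over $\varepsilon$ is almost surely zero. A common zero in $O_0$ would make this infimum positive. □

**Lemma A.3.** *The operator $\Lambda_\tau$ of section 4.1 satisfies (12).*

*Proof.* It suffices to consider one constraint. Let $t_1\le\dots\le t_{2N_i}$ be its node times, each repeated twice. Apart from the first four, the forms defining $\Lambda_\tau$ are

$$(t_{j+4}-t_j)^{1/2}[t_j,\dots,t_{j+4}]\varphi=\frac16\int_0^T\frac{B_j}{(t_{j+4}-t_j)^{1/2}}\,\varphi^{(4)}dt,$$

where $B_j$ is the normalized cubic B-spline with knots $t_j,\dots,t_{j+4}$. De Boor's stability theorem [11, chapter 5] states that the $L^2$ norm of $\sum_jv_jB_j(t_{j+4}-t_j)^{-1/2}$ is equivalent to the Euclidean norm of $v$, with constants independent of the knots.

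The first four forms are divided differences of order at most three, so they are uniformly bounded on $H^4$. This gives the upper bound in (12).

On the basis $1,t,t^2,t^3$ these four forms give a bounded triangular matrix with unit diagonal, while all the other forms vanish. Hence $|\Lambda_\tau^*v|_4$ controls the first four coordinates of $v$, and then the remaining ones by the stability theorem. The case $N_i=1$ is treated in the same way with $1,t$. □
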